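# Mixing Is Not Delay: The Optimal Rate of Weakly Consistent Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The MixML framework of Lu, Nash and De Sa summarizes a communication protocol by its mixing time $t_{\rm mix}$, which replaces the maximum delay in convergence bounds for parallel SGD. We show that this replacement cannot be extended to accelerated methods, and we determine by how much it fails. Consider an $L$-smooth convex function with a minimizer within distance $R$ of the start, a budget of $T$ steps, and $N=T/t_{\rm mix}$. We prove that the minimax error of deterministic first-order algorithms in MixML is

$$\Theta\!\left(LR^2\,\frac{4^{\log^* N}}{N^2}\right),$$

where $\log^*$ is the iterated logarithm. Under a delay bound of the same size, the optimal error is known to be $\Theta(LR^2/N^2)$. Our analysis has two parts: (1) a recursive lower bound that needs only one master copy and one cache; and (2) a matching algorithm that nests Nesterov's method inside itself about $\log^*N$ times.

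## 1 Introduction

A worker in a parallel learning system seldom sees the current model. It computes gradients at a local copy, which a communication protocol keeps approximately up to date. The classical assumption on such a protocol is *bounded delay*: every update is fully visible after $\tau$ steps. Lu, Nash and De Sa [1] proposed a weaker one in their MixML framework. Communication is a sequence of linear maps, and the distance to consensus need only be halved every $t_{\rm mix}$ steps. Their bounds for SGD have $t_{\rm mix}$ where earlier bounds had $\tau$, and they offer this as a general way to carry sequential guarantees over to parallel systems.

The rates in [1] are unaccelerated. For smooth convex functions, the sequential guarantee one most wants to carry over is Nesterov's $O(LR^2/T^2)$ [2]. Here the two assumptions behave differently.

1. Under bounded delay, an algorithm can wait $\tau$ steps after each update and then query exactly where it intended. This gives the optimal error $\Theta(LR^2\tau^2/T^2)$ [3, 4].
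2. Under mixing, no finite wait makes the query exact. The usual remedy is to wait $O(\log N)$ mixing times after each update, which gives $O(LR^2\log^2N/N^2)$.
3. The known lower bounds are those for delay, so they do not say whether any overhead is necessary.

This leaves the following question: *Is a mixing time as good as a delay bound, and if not, what does it cost?*

We show that it is not as good. Reaching error $\epsilon$ takes

$$\Theta\!\left(t_{\rm mix}\sqrt{LR^2/\epsilon}\;\cdot\,2^{\log^*(LR^2/\epsilon)}\right)$$

steps. So the logarithmic overhead is unnecessary, but it cannot be reduced to a constant.

The paper makes the following contributions.

- We formulate the minimax problem for first-order algorithms in MixML. (Section 3)
- We prove the lower bound $\Omega(LR^24^{\log^*N}/N^2)$ for all deterministic algorithms. Hence no deterministic parallelization of Nesterov's method has a slowdown bounded in terms of the MixML parameters alone. (Section 4)
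- We attain this bound with a fixed-coefficient method that stores $O(\log^*N)$ vectors. (Section 5)

## 2 Related Work

**Acceleration with Weak Consistency.** Arjevani, Shamir and Srebro [3] and Woodworth et al. [4] determine the optimal smooth convex rate under delay. Gürbüzbalaban et al. [5] come within logarithmic factors of it for a fixed delay, without idling. When communication only contracts errors, a standard device is to repeat it logarithmically often. This is done for gossip by Jakovetić et al. [6] and for contractive compression by He et al. [7]. Kovalev et al. [8] avoid the extra logarithm on time-varying networks. In these network and compression models a worker controls the point at which it evaluates its gradient. In MixML the protocol acts on that point, and our lower bound depends on this. Devolder, Glineur and Nesterov [9] treat gradients at shifted points as an inexact oracle with a prescribed absolute error. Here the shift is proportional to the algorithm's own recent motion.

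**Analysis of Oracle Complexity.** Building a maximum of affine functions against a given algorithm goes back to Nemirovski and Yudin [10]. Guzmán and Nemirovski [11] smooth such functions to get lower bounds for smooth problems, and Drori [12] finds the exact sequential constant. Our base case is a construction of this classical kind; the recursive step is new. On the algorithmic side, accelerating an inexact proximal step is the idea behind the Monteiro–Svaiter framework [13] and Catalyst [14]. The method closest to ours is that of Liang [15], which runs an accelerated method inside an accelerated proximal method and loses only a constant factor. We iterate this kind of nesting to unbounded depth, and we show that the constant lost at each level cannot be avoided.

## 3 Modeling Parallel Optimization

Norms are Euclidean norms or the operator norms they induce. Let $\mathcal F(L,R)$ be the class of convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$. Write $f^*=\min f$. Define the tower $\kappa_0=1$, $\kappa_{j+1}=2^{\kappa_j}$, and let $\log^*N$ be the least $j$ with $\kappa_j\ge N$.

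Following [1], the shared storage is a vector $X_t$ with $X_0=0$. At step $t$ a worker reads the *view* $u_t=\Pi_tX_t\in\mathbb R^d$ and writes an update $\delta_t\in\mathbb R^d$. Communication then acts linearly:

$$X_{t+1}=M_t\big(X_t+\hat\Pi_t\delta_t\big).$$

### 3.1 Characterizing Communication

A *$(t_{\rm mix},\xi)$-protocol* is a fixed sequence of matrices satisfying the four structural assumptions of MixML.

**Assumption 1.** There is a matrix $M_\infty$ with $M_\infty M_t=M_tM_\infty=M_\infty=M_\infty^2$ for all $t$.

**Assumption 2.** For all $t$ and $X$, $\ \|M_{t+t_{\rm mix}-1}\cdots M_tX-M_\infty X\|\le\frac12\|X-M_\infty X\|$.

**Assumption 3.** For all $t\ge s$, $\ \|M_t\cdots M_s\|\le\xi$.

**Assumption 4.** The maps $\Pi_t$ and $\hat\Pi_t$ have norm at most 1. There is a map $\Pi_*$ with $\Pi_tM_\infty=\Pi_*M_\infty$ and $\Pi_*M_\infty\hat\Pi_t=I$ for all $t$.

In [1] the last identity is printed with two sides of different shapes. We use the form that yields the consensus update stated there. The *consensus model* is $x_t=\Pi_*M_\infty X_t$, and the *disagreement* is $E_t=\|(I-M_\infty)X_t\|$. The first lemma records what waiting achieves.

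**Lemma 1.** *We have $\xi\ge1$, $x_{t+1}=x_t+\delta_t$ and $\|u_t-x_t\|\le E_t$. If $K\ge1$ is an integer and $\delta_r=0$ for $t<r<t+Kt_{\rm mix}$, then*

$$E_{t+Kt_{\rm mix}}\le2^{-K}\big(E_t+2\xi\|\delta_t\|\big).$$

**Communication case study.** In a *master–cache protocol* the storage is a pair $(x,u)$. Updates are written to the master $x$ and views are read from the cache $u$. Communication is

$$M_t(x,u)=\big(x,\;x+C_t(u-x)\big).$$

Here $C_t=I$ unless $t_{\rm mix}$ divides $t+1$. In that case the step ends with a *synchronization*, and $\|C_t\|\le\frac12$.

Assumptions 1, 2 and 4 hold with $M_\infty(x,u)=(x,x)$. Every product of the $M_t$ has the form $(x,u)\mapsto(x,x)+(0,Q(u-x))$ with $\|Q\|\le1$, so its norm is at most $2\sqrt2$. Thus this is a $(t_{\rm mix},3)$-protocol.

### 3.2 Characterizing Computation

An *algorithm* chooses $\delta_t$ as an arbitrary deterministic function of the history

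$$\big(u_r,\;f(u_r),\;\nabla f(u_r)\big)_{r\le t}.$$

After steps $0,\dots,T-1$ it outputs any point $\hat x$ determined by the history. It knows $d,L,R,T,t_{\rm mix}$ and $\xi$, but not the function or the matrices. We impose no span condition and no memory limit.

The one restriction is that gradients are evaluated at the view, as in all applications in [1]. Without it an algorithm could ignore the shared storage altogether.

Throughout, $N=T/t_{\rm mix}\ge1$. The minimax error is

$$\mathcal E(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{protocol}}\ \big(f(\hat x)-f^*\big),$$

where the inner supremum is over $\mathcal F(L,R)$ and all $(t_{\rm mix},\xi)$-protocols.

## 4 A Recursive Lower Bound

**Theorem 1.** *Let $d\ge13N$. For every algorithm there are a function $f\in\mathcal F(L,R)$ and a master–cache protocol such that*

$$f(\hat x)-f^*\ \ge\ 2^{-22}\,LR^2\,\frac{4^{\log^*N}}{N^2}.$$

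The protocol in the proof does one thing. Whenever the cache moves, it makes a fixed fraction of the move point in a direction the algorithm has not seen. We isolate this property in a game.

A *board of length $n$* is a finite set $I$ of coordinates. Each coordinate has a birth time in $\{1,\dots,n\}$, and for each $t$ one coordinate $v_t$ born at time $t$ is marked. A path $u_0=0,u_1,\dots,u_n$ in $\mathbb R^I$ is *admissible* if, for every $t\ge1$, the point $u_t$ vanishes on all coordinates born after $t$ and

$$\|u_t-u_{t-1}\|\le2\rho_t,\qquad\text{where }\rho_t:=u_t[v_t].$$

**Definition 1.** An *$(n,B,\Lambda)$-gadget* consists of a board of length $n$ with $|I|\le B$, a vector $z\in\mathbb R^I$ with $\|z\|^2\le B$, and a rule that chooses an affine function $\ell_t$ on $\mathbb R^I$ after seeing $u_0,\dots,u_t$. Write

$$F_t=\max_{r\le t}\ell_r,\qquad P_t=u_t-\operatorname{conv}\{0,\nabla\ell_1,\dots,\nabla\ell_t\}.$$

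For every admissible path and every $t$ we require:

- **(G1)** $\nabla\ell_t$ is supported on coordinates born by time $t$. Also $\|\nabla\ell_t\|\le n$, $\langle\nabla\ell_t,z\rangle=1$ and $\ell_t(0)\le0$.
- **(G2)** $\ell_{t'}(p)\le F_t(p)$ for all $t'>t$ and $p\in P_t$.
- **(G3)** $F_t(p)\ge\rho_t/n-\Lambda$ for all $p\in P_t$.

The hard function will be a Moreau envelope of the maximum of these pieces, and $P_t$ contains the proximal point of the $t$-th query. Condition (G2) says that later pieces do not change earlier answers. Condition (G3) keeps the observed values at least $-\Lambda$, while (G1) provides the much better point $-2\Lambda z$. A gadget therefore gives a lower bound of order $LR^2/(B\Lambda)$.

The classical construction has $B\Lambda=n^2$.

**Lemma 2.** *For every $n\ge1$ there is an $(n,n,n)$-gadget.*

The main step divides $B\Lambda/n^2$ by almost four, at the price of an exponential increase in length.

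**Lemma 3.** *Suppose there is an $(n,B,\Lambda)$-gadget with $n\ge32$ and $1\le\Lambda\le n$. Then for every integer $m\ge4^{n^9}$ there is a gadget with parameters*

$$\Big(mn,\ \ m(B+1),\ \ \big(1+\tfrac4n\big)\tfrac{m\Lambda}{4}\Big).$$

We explain where the factor four comes from. Play $m$ copies of the old gadget in sequence. A copy can be rescaled to have slope $a$ along $z$, and it then lowers the function by $a^2\Lambda$. One extra coordinate $s$ makes up the missing slope $1-a$. The adversary keeps one line in $s$ for each value of $a$.

While $s$ is nearly still, the adversary plays the smallest slope among the lines that are highest at $s$. Typically, only the lines with at least that slope must then be lowered. There is a distribution on slopes with mean 1 and

$$\Pr[\text{slope}\ge a]=\frac1{4a^2}\qquad(a\ge\tfrac12).$$

Under this distribution the average line is horizontal, and it falls by only $\Lambda/4$ per copy.

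A sequential algorithm defeats this strategy by changing $s$ all the time. We prevent that by stretching the coordinate by an exponentially large factor. A noticeable change in $s$ is then a very long move. The error it leaves in the cache keeps the function value high for many copies, and during those copies no line has to be lowered.

Iterating Lemma 3 gives the gadgets used in Theorem 1.

**Lemma 4.** *For every integer $H\ge1$ there is an $(n,B,\Lambda)$-gadget with*

$$H\le n\le2H,\qquad B\le2n,\qquad1\le\Lambda\le2^{13}\,4^{-\log^*H}\,n.$$

The separation persists when synchronizations are very accurate. An algorithm designed for $\|C_t\|\le2^{-k}$ can be run on any master–cache protocol by treating $k$ synchronizations as one and idling between them. So Theorem 1 also holds for these more accurate protocols, with constant $2^{-22}/k^2$ and $d\ge13kN$.

## 5 A Matching Algorithm

The lower bound suggests making long moves rarely and waiting longer after them. Nested acceleration does this. We normalize $L=1$.

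### 5.1 Nested Acceleration

Let $c_\xi=22+2\log_2\xi$ and $Q=\lfloor N/c_\xi\rfloor$. If $Q<2$, output $0$. Otherwise let $J\ge1$ be the least integer with $\kappa_J^2\ge Q$, and put

$$n_j=\kappa_j^2\quad(0\le j<J),\qquad n_J=n_{J-1}\lfloor Q/n_{J-1}\rfloor,\qquad m_j=n_j/n_{j-1}.$$

A call $\operatorname{Nest}_j(y)$ makes $n_j$ queries and returns a point and an averaged gradient. It acts like a gradient step of size $h_j$.

**Level 0.** Make a query with *target* $y$, receive a gradient $g$, and return $(y-h_0g,\ g)$, where $h_0=\frac14$.

**Level $j\ge1$.** Set $p_0=z_0=y$ and $A_0=0$. For $k=1,\dots,m_j$, let $\alpha_k>0$ solve $\alpha_k^2=h_{j-1}(A_{k-1}+\alpha_k)$, and set

$$A_k=A_{k-1}+\alpha_k,\qquad y_k=\frac{A_{k-1}p_{k-1}+\alpha_kz_{k-1}}{A_k},$$

$$(p_k,g_k)=\operatorname{Nest}_{j-1}(y_k),\qquad z_k=z_{k-1}-\alpha_kg_k.$$

Put $h_j=A_{m_j}$ and return $\big(p_{m_j},\ \sum_k\alpha_kg_k/h_j\big)$.

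The output $\hat x$ is the point returned by $\operatorname{Nest}_J(0)$.

**Making a query.** Number the queries $q=1,\dots,n_J$, and let $y^q$ be their targets. The first target is $0$ and is queried at step 0. The transition from query $q-1$ to query $q$ has *level $j$* if the smallest call containing both has level $j$. On such a transition the algorithm writes $y^q-y^{q-1}$ in the step of query $q-1$. It then writes nothing until $K_jt_{\rm mix}$ steps have passed, where

$$K_j=\lceil\log_2(8\xi n_j^4)\rceil.$$

At that time it reads $g^q=\nabla f(u^q)$, where $u^q$ is the current view.

### 5.2 Convergence

Give each query $q$ in a level-$j$ call a weight $\omega_q$. It is the product over levels $i=1,\dots,j$ of $A_k/A_{m_i}$, where $k$ is the iteration of the level-$i$ call in which $q$ occurs.

**Lemma 5.** *Suppose $\operatorname{Nest}_j(y)$ returns $(p,g)$, and let $\Gamma$ be the largest $\|g^q\|$ in this call. Then:*

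1. *$4^{-j}n_j^2/4\le h_j\le n_j^2/4$, and all weights lie in $[n_j^{-2},1]$.*
2. *$\|g\|\le\Gamma$. The point $p$ and all targets of the call lie within $h_j\Gamma$ of $y$.*
3. *For every $w\in\mathbb R^d$,*

$$f(w)\ge f(p)+\langle g,w-y\rangle+\frac{h_j}2\|g\|^2+\sum_q\omega_q\Big(\frac{\|g^q\|^2}{16}-\|u^q-y^q\|^2\Big).$$

Weak consistency enters only through the last sum. The waiting rule makes that sum nonnegative.

**Lemma 6.** *For the outermost call, $\ \sum_q\omega_q\|u^q-y^q\|^2\le\frac1{16}\sum_q\omega_q\|g^q\|^2$.*

Level-$j$ transitions occur once per $n_{j-1}$ queries and cost about $\log n_j\le2\sqrt{n_{j-1}}$ mixing times, so the average wait is bounded. Each level loses a factor of at most four in $h_j$, the same factor that Lemma 3 gains.

**Theorem 2.** *For every $f\in\mathcal F(L,R)$ and every $(t_{\rm mix},\xi)$-protocol, nested acceleration finishes within $T$ steps and*

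$$f(\hat x)-f^*\le18\,c_\xi^2\,LR^2\,\frac{4^{\log^*N}}{N^2}.$$

**Corollary 1.** *Fix $\xi\ge3$. Uniformly in $L$, $R$ and $T\ge t_{\rm mix}\ge1$,*

$$\mathcal E(T)=\Theta\!\left(\frac{LR^2\,t_{\rm mix}^2}{T^2}\;4^{\log^*(T/t_{\rm mix})}\right).$$

*As $\epsilon/(LR^2)\to0$, the least $T$ that guarantees error $\epsilon$ is $\Theta\big(t_{\rm mix}\sqrt{LR^2/\epsilon}\ 2^{\log^*(LR^2/\epsilon)}\big)$.*

The upper bound uses only gradients, with coefficients fixed in advance. The lower bound also allows function values, the views themselves and arbitrary adaptivity. These extra resources therefore improve the worst case by at most a constant factor.

## 6 Conclusion

We determined the optimal deterministic rate of smooth convex optimization in MixML. Replacing a delay bound by a mixing time costs a factor $\Theta(2^{\log^*(LR^2/\epsilon)})$ in the number of steps. The factor is unbounded, which rules out a conversion theorem that preserves all sequential rates. It also grows so slowly that the separation is one of principle, with no visible effect at practical sizes. We do not treat randomized algorithms or stochastic gradients, and we do not claim that the dependence on $\xi$ is optimal.

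# Supplementary Material

### Proof of Lemma 1

By Assumptions 1 and 2, $M_{kt_{\rm mix}-1}\cdots M_0\to M_\infty$ as $k\to\infty$, so $\|M_\infty\|\le\xi$. Since $M_\infty$ is a nonzero projection, $\xi\ge1$. Hence $\|I-M_\infty\|\le2\xi$.

Applying $\Pi_*M_\infty$ to the update gives $x_{t+1}=x_t+\delta_t$. Assumption 4 gives $u_t-x_t=\Pi_t(I-M_\infty)X_t$, so $\|u_t-x_t\|\le E_t$. Finally, $X_t+\hat\Pi_t\delta_t$ has disagreement at most $E_t+2\xi\|\delta_t\|$, and each of the next $K$ windows of $t_{\rm mix}$ matrices halves this bound. ∎

### Proof of Lemma 2

Take $I=\{v_1,\dots,v_n\}$, $z=(1,\dots,1)$ and $\ell_t(x)=x[v_t]-(t-1)$. Condition (G1) is immediate.

For $p\in P_t$ we have $p[v_t]\ge\rho_t-1$, so $F_t(p)\ge\rho_t-t$. Since $\rho_t\ge0$, this gives (G3). For $t'>t$ we have $p[v_{t'}]=0$, so $\ell_{t'}(p)\le-t\le F_t(p)$, which is (G2). ∎

### Proof of Lemma 3

Set

$$W=2^{n^9},\qquad\beta=n^{-4},\qquad\eta=n^{-3},\qquad C=2n^4,\qquad K=8n^6.$$

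By hypothesis $m\ge W^2$. Since $n\ge32$, we have $W\ge n^{33n^7}$, and therefore

$$W\ge8n^2\beta^{-n},\qquad\beta^{(K+1)n}\,W/n^5\ge4nC.\tag{1}$$

**Step 1: The slopes.** Let $S=\sum_{k=1}^{n^2}k^{-1/2}$, so that $2n-2\le S\le2n$. Put $\gamma=n/S$ and

$$\mathcal A=\{\gamma n/\sqrt k:\ k=1,\dots,n^2\}\subset[\tfrac12,n].$$

By construction,

$$\frac1{n^2}\sum_{a\in\mathcal A}a=1,\qquad a^2\cdot\frac{|\{a'\in\mathcal A:a'\ge a\}|}{n^2}=\gamma^2\le\frac1{4(1-1/n)^2}\quad\text{for all }a\in\mathcal A.\tag{2}$$

**Step 2: The construction.** Divide the times $1,\dots,mn$ into $m$ blocks of length $n$. Block $i$ gets its own copy of the old board, with birth times shifted by $(i-1)n$. Write $x^{(i)}$ for the restriction of $x$ to this copy. Add one unmarked coordinate $w$, born at time 1, and put

$$s(x)=x[w]/W.$$

The new vector $z'$ equals $z$ on every copy and has $z'[w]=-W$. The number of coordinates and $\|z'\|^2$ are both at most $m(B+1)$.

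The rule keeps offsets $b_i(a)\ge0$ for $a\in\mathcal A$, starting from $b_1\equiv0$. For $i=1,\dots,m+1$ define

$$\lambda_i(a,s)=(a-1)s-b_i(a),\qquad V_i(s)=\max_{a\in\mathcal A}\lambda_i(a,s),\qquad s_i=s(u_{(i-1)n}).$$

Let $a_i$ be the smallest maximizer of $\lambda_i(\cdot,\,s_i-\eta)$. It is known at the start of block $i$.

During block $i$, the path $u_t^{(i)}/a_i$ starts from zero and is admissible for the old board. Feed it to the old rule. When the old rule returns $\ell$ at time $t$, put

$$\phi_t(y)=a_i^2\,\ell(y/a_i),\qquad\ell_t(x)=\lambda_i\big(a_i,s(x)\big)+\phi_t\big(x^{(i)}\big).$$

Call a block *fast* if it contains a time $t$ with $\rho_t>W/n^5$. At the end of block $i$, update the offsets according to its type.

- The block is **blind** if one of the preceding $K$ blocks is fast. Set $b_{i+1}=b_i$.
- The block is a **jump** if it is fast and not blind. Set $b_{i+1}=b_i+C$.
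- Otherwise the block is **regular**. Set

$$c_i=\lambda_i(a_i,s_i)-a_i^2\Lambda-n\eta,\qquad b_{i+1}(a)=b_i(a)+\max\{0,\ \lambda_i(a,s_i)-c_i\}.$$

Offsets never decrease, so $V_{i+1}\le V_i$.

**Step 3: Basic facts and (G1).** Each $\phi_t$ in block $i$ is $n^2$-Lipschitz, with $\phi_t(0)\le0$ and $\langle\nabla\phi_t,z\rangle=a_i$. Hence

$$\ell_t(0)\le0,\qquad\langle\nabla\ell_t,z'\rangle=-(a_i-1)+a_i=1,\qquad\|\nabla\ell_t\|\le n^2+n/W\le mn.$$

The support condition is inherited from the old gadget. This proves (G1).

Let $t$ lie in block $i$ and let $p\in P_t$. Restricting the definition of $P_t$ to each group of coordinates gives

$$|s(p)-s(u_t)|\le n/W^2,\qquad\|p^{(j)}-u_t^{(j)}\|\le n^2\ \ (j\le i),\qquad p^{(j)}=0\ \ (j>i).\tag{3}$$

Pieces from other blocks have zero gradient on copy $i$. So $p^{(i)}/a_i$ lies in the corresponding set $P$ of the old gadget. Let $\Psi_t$ be the maximum of $\phi_r$ over the times $r\le t$ in the block of $t$. The old conditions (G2) and (G3) give

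$$\phi_{t'}(p^{(i)})\le\Psi_t(p^{(i)})\quad(t'>t\text{ in block }i),\qquad\Psi_t(p^{(i)})\ge a_i\rho_t/n-a_i^2\Lambda.\tag{4}$$

Any two slopes differ by at most $n$. By the choice of $a_i$, for every real $s$,

$$\lambda_i(a_i,s)\ge V_i(s)-n\big(|s-s_i|+\eta\big).\tag{5}$$

**Step 4: A long move keeps the function high.** Define $\bar\rho_t=\max_{r\le t}\beta^{t-r}\rho_r$. We claim that for $t$ in block $i$ and $p\in P_t$,

$$F_t(p)\ge V_i(s(p))+\frac{\bar\rho_t}{4n}-C.\tag{6}$$

Let $k\le t$ attain the maximum in $\bar\rho_t$, and let $j\le i$ be the block of $k$. Then $\rho_k\ge\bar\rho_t$, and $\rho_r\le\beta^{r-k}\rho_k$ for all $r\le t$. Admissibility and the geometric series give

$$\|u_t-u_k\|\le4\beta\rho_k,\qquad\|u_t-u_{(j-1)n}\|\le\frac{2\beta^{-(n-1)}}{1-\beta}\,\rho_k\le\beta^{-n}\rho_k.\tag{7}$$

Keeping only the pieces of block $j$ up to time $k$, we have

$$F_t(p)\ge\lambda_j(a_j,s(p))+\Psi_k(p^{(j)}).$$

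For the second term, apply (4) at the point $u_k\in P_k$. Then use the Lipschitz bound with (3) and (7):

$$\Psi_k(p^{(j)})\ge\frac{\rho_k}{2n}-n^3-n^2\big(4\beta\rho_k+n^2\big)\ge\frac{3\rho_k}{8n}-n^3-n^4.$$

The last step uses $4n^2\beta\le1/(8n)$. For the first term, (5), (3), (7) and (1) give

$$\lambda_j(a_j,s(p))\ge V_j(s(p))-n\Big(\frac{\beta^{-n}\rho_k}{W}+\frac n{W^2}+\eta\Big)\ge V_i(s(p))-\frac{\rho_k}{8n}-1.$$

Adding the two bounds proves (6), since $n^4+n^3+1\le C$.

**Step 5: Condition (G2).** We first show that for $t$ in block $i$ and $p\in P_t$,

$$V_{i+1}(s(p))\le F_t(p).\tag{8}$$

If the block is blind, then $\bar\rho_t\ge\beta^{(K+1)n}W/n^5\ge4nC$ by (1), and (6) gives (8). If it is a jump, then $V_{i+1}=V_i-C$, and (6) again gives (8).

If the block is regular, each of its $n$ moves changes $s$ by at most $2n^{-5}$. With (3), this gives

$$|s(p)-s_i|<\eta,\qquad|s_{i+1}-s_i|<\eta.\tag{9}$$

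The update ensures $\lambda_{i+1}(a,s_i)\le c_i$ for every $a$. Therefore

$$\lambda_{i+1}(a,s(p))-\lambda_i(a_i,s(p))\le c_i-\lambda_i(a_i,s_i)+n\eta=-a_i^2\Lambda.$$

By (4), $F_t(p)\ge\lambda_i(a_i,s(p))-a_i^2\Lambda$. This proves (8) in the last case.

Now let $t'>t$. If $t'$ lies in block $i$, then (G2) follows from (4), because all pieces of a block share the same $\lambda$ term. If $t'$ lies in a later block $i'$, then (3) and (8) give

$$\ell_{t'}(p)=\lambda_{i'}(a_{i'},s(p))+\phi_{t'}(0)\le V_{i+1}(s(p))\le F_t(p).$$

**Step 6: The average offset grows slowly.** Define

$$\Phi_i=\frac1{n^2}\sum_{a\in\mathcal A}b_i(a),\qquad\mu=\Big(1+\frac3n\Big)\frac\Lambda4.$$

The slopes have mean 1. Averaging the lines therefore gives

$$V_i(s)\ge-\Phi_i\quad\text{for all }s.\tag{10}$$

We claim that

$$\Phi_{m+1}\le m\mu+2n^6.\tag{11}$$

Consider a regular block $i$. Call a slope $a$ *cut* if $b_{i+1}(a)>b_i(a)$. The slope $a_i$ is always cut. By (5), every offset increases by at most

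$$V_i(s_i)-c_i\le a_i^2\Lambda+2n\eta\le C.\tag{12}$$

Next we show that $a_{i+1}$ is at most every cut slope. Let $a$ be cut and let $a'>a$. Then

$$\lambda_{i+1}(a',s_i)\le c_i=\lambda_{i+1}(a,s_i).$$

Hence $\lambda_{i+1}(a',s)<\lambda_{i+1}(a,s)$ for every $s<s_i$. By (9), this applies to $s=s_{i+1}-\eta$. So $a_{i+1}\le a$, and in particular $a_{i+1}\le a_i$.

Call a regular block *exceptional* if it cuts some slope smaller than $a_i$. In that case $a_{i+1}<a_i$. A run of consecutive regular blocks thus contains at most $n^2-1$ exceptional blocks.

In any other regular block, only slopes at least $a_i$ are cut. By (2) and (12),

$$\Phi_{i+1}-\Phi_i\le\gamma^2\Lambda+2n^{-2}\le\mu.$$

Here we used $(1-1/n)^{-2}\le1+2.5/n$ and $2n^{-2}\le\Lambda/(16n)$, which hold for $n\ge32$ and $\Lambda\ge1$.

Now split the sequence of blocks after each maximal run of blind blocks. Each segment consists of a possibly empty run of regular blocks, then one jump, then at least $K$ blind blocks. Only the last segment can be cut short.

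In one segment, the exceptional blocks and the jump increase $\Phi$ by at most $n^2C=2n^6$ in total. Blind blocks do not increase $\Phi$, and $K\mu\ge K/4=2n^6$. So a complete segment increases $\Phi$ by at most $\mu$ times its number of blocks. The last segment exceeds this bound by at most $2n^6$. This proves (11).

**Step 7: Condition (G3).** Combine (6), (10) and (11) with $\bar\rho_t\ge\rho_t$ and $\Phi_i\le\Phi_{m+1}$:

$$F_t(p)\ge\frac{\rho_t}{4n}-m\mu-2n^6-2n^4\ge\frac{\rho_t}{mn}-\Big(1+\frac4n\Big)\frac{m\Lambda}4.$$

The last step holds because $m\Lambda/(4n)\ge W^2/(4n)\ge2n^6+2n^4$. ∎

### Proof of Lemma 4

Define $\nu_0=32$ and $\nu_{j+1}=\nu_j4^{\nu_j^9}$. Then $\nu_0^{10}=2^{50}\le\kappa_5$, and

$$\nu_{j+1}^{10}\le2^{30\nu_j^9}\le2^{\nu_j^{10}}.$$

By induction $\nu_j\le\nu_j^{10}\le\kappa_{j+5}$.

If $H<\nu_1$, then $\log^*H\le6$, and the gadget of Lemma 2 with $n=H$ suffices.

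Otherwise choose $J\ge1$ with $\nu_J\le H<\nu_{J+1}$, so that $J\ge\log^*H-6$. Start from the $(32,32,32)$-gadget and apply Lemma 3 a total of $J$ times. The first $J-1$ applications use the least allowed $m$ and give lengths $\nu_1,\dots,\nu_{J-1}$. The last uses $m=\lceil H/\nu_{J-1}\rceil$, which is allowed because $H\ge\nu_J$. It gives a length $n\in[H,2H]$. Each application preserves the hypothesis that $\Lambda$ lies between 1 and the length.

Since $\sum_j1/\nu_j\le1/16$, the final gadget satisfies

$$\frac Bn=1+\sum_{j<J}\frac1{\nu_j}\le2,\qquad\frac\Lambda n=4^{-J}\prod_{j<J}\Big(1+\frac4{\nu_j}\Big)\le2\cdot4^{-J}\le2^{13}4^{-\log^*H}.\qquad∎$$

### Proof of Theorem 1

We use the following standard facts [16]. For a convex function $G:\mathbb R^d\to\mathbb R$, the envelope

$$\operatorname{env}G(u)=\min_p\Big\{G(p)+\tfrac12\|p-u\|^2\Big\}$$

is convex and 1-smooth, with the same minimum and minimizers as $G$. The minimizing $p$ is unique and is called the proximal point of $u$. It satisfies $\nabla\operatorname{env}G(u)=u-p\in\partial G(p)$.

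Take the gadget of Lemma 4 with $H=\lceil N\rceil$, so that $N\le n\le4N$. Protocols are linear and hence commute with rescaling. We may therefore assume $L=1$ and $R=2\Lambda\sqrt{B+1}$.

Let the algorithm write zero from step $T$ on, and consider $n$ rounds of $t_{\rm mix}$ steps. The cache has a constant value $U_t$ during round $t$, and $U_1=0$.

**The protocol.** We embed the board in $\mathbb R^d$ as the run proceeds. Let $Y_t$ be the master at the start of round $t$. It is determined by the earlier rounds, and $Y_1=0$. For each coordinate $c$ born at time $t$, choose a unit vector $e_c$ orthogonal to $Y_1,\dots,Y_t$ and to all vectors chosen before it.

For $t\ge2$, put $\Delta=Y_t-U_{t-1}$ and

$$U_t=U_{t-1}+\tfrac34\Delta+\tfrac{\sqrt3}4\|\Delta\|\,e_{v_t}.$$

By induction, $U_t$ lies in the span of $Y_1,\dots,Y_t$ and $e_{v_1},\dots,e_{v_t}$. So $e_{v_t}$ is orthogonal to $U_{t-1}$ and $\Delta$, and

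$$\|U_t-Y_t\|=\tfrac12\|\Delta\|,\qquad\|U_t-U_{t-1}\|=\tfrac{\sqrt3}2\|\Delta\|=2\langle e_{v_t},U_t\rangle.\tag{13}$$

Let the synchronization before round $t$ use the matrix $-(U_t-Y_t)\Delta^\top/\|\Delta\|^2$, or the zero matrix if $\Delta=0$. It produces the cache $U_t$, and its norm is at most $\frac12$ by (13). All later synchronizations use the zero matrix.

By (13) and the orthogonality of later vectors, the board coordinates $(\langle e_c,U_t\rangle)_{c\in I}$ form an admissible path. The gadget returns $\ell_t$, which we regard as a function on $\mathbb R^d$. By (G1), it involves only vectors that have already been chosen.

**The function.** During round $t$, answer with the value and gradient at $U_t$ of the envelope of

$$G_t=\max\{-2\Lambda,\ \ell_1,\dots,\ell_t\}.$$

Let $p_t$ be the corresponding proximal point. Then $U_t-p_t\in\operatorname{conv}\{0,\nabla\ell_1,\dots,\nabla\ell_t\}$, so the board coordinates of $p_t$ lie in $P_t$.

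After round $n$, choose a unit vector $e$ orthogonal to all $e_c$, all $Y_t$ and the output $\hat x$. There are at most $3n$ nonzero vectors to avoid, and $3n+1\le13N\le d$. So this choice and all earlier ones are possible. Define

$$G(x)=\max\{G_n(x),\ \langle e,x\rangle-\Lambda\},\qquad f=\operatorname{env}G.$$

We check that all answers agree with $f$. By (G2), every later piece is at most $F_t$ at $p_t$. By (G3),

$$\langle e,p_t\rangle-\Lambda=-\Lambda\le F_t(p_t).$$

Thus $G\ge G_t$ everywhere, with equality at $p_t$. Hence $p_t$ is also the proximal point of $U_t$ for $G$, and the two envelopes have the same value and gradient at $U_t$. The algorithm is deterministic, so on the fixed function $f$ and the fixed protocol above it performs exactly this run.

**The error.** Put $x^*=-2\Lambda(z+e)$, with $z$ embedded in $\mathbb R^d$. Then $\|x^*\|\le R$. By (G1), $G(x^*)=-2\Lambda=\min G$. So $f\in\mathcal F(1,R)$ and $f^*=-2\Lambda$. On the other hand,

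$$f(\hat x)\ge\min_p\Big\{\langle e,p\rangle-\Lambda+\tfrac12\|p-\hat x\|^2\Big\}=-\Lambda-\tfrac12.$$

Since $\Lambda\ge1$, the error is at least $\Lambda/2$. Using $B+1\le3n$, the bound on $\Lambda$ and $n\le4N$, we obtain

$$\frac{f(\hat x)-f^*}{R^2}\ge\frac1{8\Lambda(B+1)}\ge\frac{4^{\log^*H}}{3\cdot2^{16}\,n^2}\ge2^{-22}\,\frac{4^{\log^*N}}{N^2}.\qquad∎$$

### Proof of Lemma 5

We use induction on $j$. For $j=0$, parts 1 and 2 are immediate. Let $g=\nabla f(u)$ and $p=y-g/4$. Convexity and smoothness give

$$f(w)\ge f(u)+\langle g,w-u\rangle\ge f(p)+\langle g,w-p\rangle-\tfrac12\|p-u\|^2.$$

Since $\frac12\|p-u\|^2\le\frac1{16}\|g\|^2+\|u-y\|^2$, it follows that

$$f(w)\ge f(p)+\langle g,w-y\rangle+\tfrac3{16}\|g\|^2-\|u-y\|^2.$$

This is part 3, because $\frac3{16}=\frac{h_0}2+\frac1{16}$.

Now let $j\ge1$, and write $h=h_{j-1}$ and $m=m_j$.

*Part 1.* From $\alpha_k=\sqrt{hA_k}$ we get

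$$\sqrt{A_k}-\sqrt{A_{k-1}}=\frac{\alpha_k}{\sqrt{A_k}+\sqrt{A_{k-1}}}\in\Big[\tfrac12\sqrt h,\ \sqrt h\Big].$$

So $hm^2/4\le A_m\le hm^2$. Also $A_k\ge A_1=h$, which gives $A_k/A_m\in[m^{-2},1]$ and $\alpha_k\ge h$. Part 1 follows.

*Part 2.* Each $g_k$ has norm at most $\Gamma$. Hence $\|g\|\le\Gamma$ and $\|z_k-y\|\le A_k\Gamma$. Suppose $\|p_{k-1}-y\|\le A_{k-1}\Gamma$. Then $\|y_k-y\|\le A_{k-1}\Gamma$. So $p_k$ and all targets of the $k$-th inner call lie within $(A_{k-1}+h)\Gamma\le A_k\Gamma$ of $y$. Induction on $k$ proves part 2.

*Part 3.* Let $\sigma_k$ be the final sum in the inequality for the $k$-th inner call. Apply that inequality at $p_{k-1}$ with weight $A_{k-1}$, and at $w$ with weight $\alpha_k$. By the definitions of $y_k$ and $\alpha_k$,

$$
\begin{aligned}
A_{k-1}f(p_{k-1})+\alpha_kf(w)&\ge A_kf(p_k)+\alpha_k\langle g_k,w-z_{k-1}\rangle+\tfrac12\alpha_k^2\|g_k\|^2+A_k\sigma_k\\
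&=A_kf(p_k)+\tfrac12\|w-z_k\|^2-\tfrac12\|w-z_{k-1}\|^2+A_k\sigma_k.
\end{aligned}
$$

Sum over $k$, substitute $z_0=y$ and $z_m=y-A_mg$, and divide by $A_m=h_j$:

$$f(w)\ge f(p_m)+\langle g,w-y\rangle+\frac{h_j}2\|g\|^2+\sum_k\frac{A_k}{A_m}\sigma_k.$$

By the definition of the weights, this is part 3. ∎

### Proof of Lemma 6

Let $E^q$ be the disagreement at query $q$. The consensus model at that time is $y^q$, so $\|u^q-y^q\|\le E^q$. Also $E^1=0$.

Suppose the transition into $q$ has level $j$. Let $\mathcal C$ be the set of queries in the level-$j$ call containing $q-1$ and $q$, and let $\Gamma=\max_{r\in\mathcal C}\|g^r\|$. Lemma 5 gives $\|y^q-y^{q-1}\|\le2h_j\Gamma\le n_j^2\Gamma/2$. By Lemma 1 and the choice of $K_j$,

$$E^q\le\frac{E^{q-1}+\xi n_j^2\Gamma}{8\xi n_j^4}.$$

The weights of queries in $\mathcal C$ share all factors from levels above $j$. By part 1 of Lemma 5, any two of them have ratio at most $n_j^2$. Squaring the last display and multiplying by $\omega_q$ therefore gives

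$$\omega_q(E^q)^2\le\tfrac12\,\omega_{q-1}(E^{q-1})^2+\frac1{32n_j^2}\sum_{r\in\mathcal C}\omega_r\|g^r\|^2.$$

The level-$j$ calls partition the queries, and each has fewer than $n_j$ transitions of level $j$. Summing over $q\ge2$ and rearranging, we get

$$\tfrac12\sum_q\omega_q(E^q)^2\le\frac1{32}\Big(\sum_{j=1}^J\frac1{n_j}\Big)\sum_q\omega_q\|g^q\|^2.$$

Finally, $\sum_{j\ge1}\kappa_j^{-2}<\frac13$ and $n_J\ge2$, so $\sum_{j=1}^J1/n_j\le1$. ∎

### Proof of Theorem 2

If $Q<2$, then $N<2c_\xi$, and the bound follows from $f(0)-f^*\le R^2/2$. Assume $Q\ge2$.

**Running time.** There are at most $n_J/n_{j-1}\le Q/\kappa_{j-1}^2$ transitions of level $j$. Since $n_j\le\kappa_j^2$, we have $K_j\le4+\log_2\xi+8\kappa_{j-1}$. Measured in mixing times, the total wait is at most

$$Q\sum_{j\ge0}\frac{4+\log_2\xi+8\kappa_j}{\kappa_j^2}\le Q\Big(\tfrac43(4+\log_2\xi)+16\Big)<c_\xi Q\le N.$$

So the last query occurs before step $T$.

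**Error.** Apply part 3 of Lemma 5 to the outermost call, with $w$ a minimizer of norm at most $R$. By Lemma 6,

$$f(\hat x)-f^*\le R\|g\|-\frac{h_J}2\|g\|^2\le\frac{R^2}{2h_J}\le\frac{2\cdot4^JR^2}{n_J^2}.$$

We have $J\le\log^*N$ and $n_J\ge Q/2\ge N/(3c_\xi)$, which gives the stated bound. ∎

### Proof of Corollary 1

For $\xi\ge3$, every master–cache protocol is a $(t_{\rm mix},\xi)$-protocol. The first claim therefore follows from Theorems 1 and 2.

For the second, let $P=LR^2/\epsilon$ be large. Theorem 1 excludes $N\le P^{1/4}$, and hence also every budget $T<t_{\rm mix}$. For $P^{1/4}\le N\le P$ we have $\log_2P\le N\le P$, so $\log^*N$ and $\log^*P$ differ by at most 1. In this range the two theorems give a threshold of order $N=\sqrt P\,2^{\log^*P}$, which lies inside the range when $P$ is large. ∎
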